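\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\K}{\mathcal K}

\title{Conjugate Autoregressions for Variance Matrices:\\
Stationary Processes with Exact Inverse Wishart Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markov models for variance matrices have offered either an exact conjugate filter, as in variance discounting, or stationary autoregressive dynamics, as in the inverse Wishart processes of Fox and West. We construct processes that have both, in every dimension and with a full matrix of autoregressive coefficients. The filter is inverse Wishart, the likelihood is a product of multivariate t densities, and the variance path can be drawn from its posterior in one backward pass. In dimension three or more, and under a nondegeneracy condition, these are the only conjugate processes with a linear conditional mean for either the variance or the precision. We also identify obstructions to conjugate filtering with inverse Wishart margins, and with hyper-inverse Wishart distributions on graphs. A second construction, based on determinantal thinning, gives stationary models with an exact filter and a closed-form likelihood on every graph, when there are two observations per time point.
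\end{abstract}

\noindent\textit{Keywords:} Bayesian forecasting; conjugate filtering; graphical models; multivariate stochastic volatility; noncentral Wishart distribution; variance discounting.

\section{Introduction}

Time series of $q\times q$ variance matrices $\Sigma_t$ arise wherever the joint variability of several series changes, from portfolio analysis to multichannel neural recordings. The basic observation model is
\begin{equation}
x_t\mid\Sigma_t\sim N(0,\Sigma_t),\label{eqn:obs}
\end{equation}
with the $x_t$ independent given the whole variance process. \citet{FW} sought models for $\Sigma_t$ that are (i) stationary with flexible dependence, (ii) amenable to theory, and (iii) tractable in fitting. For a time-varying mean, the Gaussian autoregression and the Kalman filter supply all three. For a time-varying variance matrix, one has had to choose between (i) and (iii).

The matrix-beta evolution of \citet{Uhlig94,Uhlig97} makes variance discounting an exact inverse Wishart filter. \citet{WC} added exact backward sampling and a closed-form likelihood. They also stressed that the process is not stationary and that its long-range forecasts do not revert to a mean.

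Stationary alternatives include the Wishart autoregression of \citet{GJS} and the inverse Wishart autoregression (IW-AR) of \citet{FW}. Neither is conjugate under eqn.~\eqref{eqn:obs}. Fox and West therefore approximate each prediction step by moment matching and use the result as a Metropolis--Hastings proposal. They note that whole-path acceptance rates decay exponentially with the length of the series, and they leave graphical extensions for future work.

We show that stationarity and exact conjugacy are compatible. Our \emph{thinned Wishart autoregression}, or TW-AR, composes Uhlig's matrix-beta step with a noncentral Wishart step. Its filter is the Riccati recursion of the Kalman filter, with the observation $x_t$ in the role of the regression vector. We then show that the form of this model is essentially forced when $q\ge3$. The autoregression must act on the precision rather than the variance, and its conditional mean determines the whole transition distribution. Moreover, for $q\ge2$, a process started from inverse Wishart margins cannot have even one exact inverse Wishart prediction step, apart from two trivial cases. On graphs the hyper-inverse Wishart analogue does not exist, and we give a different construction that is exact for paired observations.

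Section~\ref{sec:model} defines the model, and Section~\ref{sec:theory} establishes stationarity and exact forward filtering, backward sampling (FFBS). Section~\ref{sec:unique} contains the uniqueness results and Section~\ref{sec:graph} treats graphical and higher order models. Earlier approaches are compared in Section~\ref{sec:related}, and Section~\ref{sec:final} records what remains open. Longer proofs are in the Appendix.

We write $\Omega_t=\Sigma_t^{-1}$ and $x_{s:t}=\{x_s,\dots,x_t\}$. For matrices, $|A|$ is the determinant, $\|A\|$ the spectral norm, and $A\le B$ means that $B-A$ is positive semi-definite. The Wishart distribution $W_q(\nu,C)$ has mean $\nu C$, so the statement $\Sigma\sim \mathrm{IW}_q(n+2,nS)$ of Fox and West reads $\Omega\sim W_q(n+q+1,(nS)^{-1})$. The Laplace transform of a measure $\mu$ on symmetric matrices is $\int e^{-\tr(\Theta K)/2}\mu(dK)$.

\section{First-Order Thinned Wishart Autoregressive Processes}\label{sec:model}

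\subsection{Construction}

For real $\nu>q-1$, $V>0$ and $M\ge0$, the noncentral Wishart distribution $W_q(\nu,V;M)$ has Laplace transform
\begin{equation}
|I+V\Theta|^{-\nu/2}\exp\left[-\tfrac12\tr\{M\Theta(I+V\Theta)^{-1}\}\right].\label{eqn:ncw}
\end{equation}
Its density is the $W_q(\nu,V)$ density times $e^{-\tr(V^{-1}M)/2}$ times a ${}_0F_1$ series with non-negative terms and leading term one \citep[see][]{Muirhead,LM}. In particular, as measures,
\begin{equation}
W_q(\nu,V;M)\ \ge\ e^{-\tr(V^{-1}M)/2}\,W_q(\nu,V).\label{eqn:minor}
\end{equation}

Fix $\nu>q-1$, $V>0$ and any $q\times q$ matrix $F$. Let $u_t$ be independent vectors in the unit ball of $\mathbb R^q$ with density proportional to $(1-u'u)^{(\nu-q-1)/2}$. The TW-AR process is the Markov chain with transitions
\begin{equation}
\Lambda_t=\Omega_{t-1}^{1/2}(I-u_tu_t')\,\Omega_{t-1}^{1/2},\qquad
\Omega_t\mid\Lambda_t\sim W_q(\nu,V;F\Lambda_tF').\label{eqn:model}
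\end{equation}
The transition does not depend on time or on the observations.

\subsection{Innovations Process}

When $\nu$ is an integer or $\nu>2q-1$, eqn.~\eqref{eqn:ncw} gives the representation
\[
\Omega_t=\Psi_t+(F\Lambda_t^{1/2}+E_t)(F\Lambda_t^{1/2}+E_t)'.
\]
Here $\Psi_t\sim W_q(\nu-q,V)$, the $q$ columns of $E_t$ are $N(0,V)$, and all innovations are independent. For the remaining values of $\nu$, exact simulation is provided by \citet{AA}.

Integer $\nu$ gives a useful picture. A posterior Wishart matrix is the sum of the outer products of $\nu+1$ Gaussian vectors. The first step in eqn.~\eqref{eqn:model} discards one of them. The second moves the other $\nu$ by a vector autoregression, which keeps them Gaussian. The next observation restores the missing degree of freedom.

\subsection{Special Case of $q=1$}

With scalar parameters $(f,v)$, the precision is first multiplied by a $\mathrm{Beta}(\nu/2,1/2)$ variable to give $\lambda_t$. The new precision is $v$ times a noncentral $\chi^2_\nu$ variable with noncentrality $f^2\lambda_t/v$. Letting $v\to0$ recovers the gamma-beta random walk of \citet{SM} and \citet{Shephard}.

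\section{Theoretical Properties}\label{sec:theory}

\subsection{Conditional Mean and Stationarity}

The vector $u_t$ is spherically symmetric and $u_t'u_t\sim\mathrm{Beta}(q/2,(\nu+1-q)/2)$. Hence $E[u_tu_t']=I/(\nu+1)$ and
\begin{equation}
E[\Omega_t\mid\Omega_{t-1}]=\nu V+\frac{\nu}{\nu+1}F\Omega_{t-1}F'.\label{eqn:mean}
\end{equation}

\begin{theorem}\label{thm:stat}
The TW-AR process has a stationary distribution with $E[\Omega_t]$ finite if and only if the spectral radius of $F$ satisfies
\begin{equation}
\rho(F)^2<(\nu+1)/\nu.\label{eqn:stable}
\end{equation}
The stationary distribution is then unique, and the process converges to it geometrically in total variation from every starting value.
\end{theorem}

\begin{proof}
Put $A=\{\nu/(\nu+1)\}^{1/2}F$. A finite stationary mean $M$ satisfies $M-AMA'=\nu V>0$. Evaluating both sides at a left eigenvector of $A$ gives $\rho(A)<1$.

Conversely, if $\rho(A)<1$, set $N=\sum_{j\ge0}(A')^jA^j$ and $U(\Omega)=\tr(N\Omega)$. Since $A'NA=N-I$,
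\[
E[U(\Omega_t)\mid\Omega_{t-1}]\le(1-\|N\|^{-1})\,U(\Omega_{t-1})+\nu\tr(NV).
\]
Also $\Lambda_t\le\Omega_{t-1}$. By eqn.~\eqref{eqn:minor}, the transitions from any sublevel set of $U$ therefore dominate a common positive multiple of $W_q(\nu,V)$. These drift and minorization conditions give existence, uniqueness and geometric convergence by Harris' theorem \citep{HM}. The drift inequality also bounds the stationary mean of $U$.
\end{proof}

Uhlig's martingale evolution is the boundary case $F=\{(\nu+1)/\nu\}^{1/2}I$, $V=0$. Stationary TW-AR transitions thus come arbitrarily close to it.

\subsection{Forward Filtering, Backward Sampling}

\begin{theorem}\label{thm:ffbs}
Let $\Omega_1\sim W_q(\nu,R_1)$ with $R_1>0$, and define
\begin{equation}
C_t=(R_t^{-1}+x_tx_t')^{-1},\qquad R_{t+1}=V+FC_tF'.\label{eqn:riccati}
\end{equation}
Under eqns.~\eqref{eqn:obs} and \eqref{eqn:model}, the following hold exactly.
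\begin{enumerate}
\item[(a)] $\Omega_t\mid x_{1:t-1}\sim W_q(\nu,R_t)$ and $\Omega_t\mid x_{1:t}\sim W_q(\nu+1,C_t)$.
\item[(b)] The likelihood is
\[
p(x_{1:T})=\prod_{t=1}^T\frac{\Gamma\{(\nu+1)/2\}}{\pi^{q/2}\,\Gamma\{(\nu+1-q)/2\}}\;
\frac{|R_t|^{1/2}}{(1+x_t'R_tx_t)^{(\nu+1)/2}}.
\]
\item[(c)] Put $J_t=C_tF'R_{t+1}^{-1}$ and $H_t=(C_t^{-1}+F'V^{-1}F)^{-1}$. Draw $\Omega_T\sim W_q(\nu+1,C_T)$. For $t=T-1,\dots,1$, draw independently
\[
\Lambda_{t+1}\sim W_q(\nu,H_t;J_t\Omega_{t+1}J_t'),\qquad \zeta_t\sim N(0,C_t),
\]
and set $\Omega_t=\Lambda_{t+1}+\zeta_t\zeta_t'$. The result is a draw from $p(\Omega_{1:T}\mid x_{1:T})$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:ffbs}.\end{proof}

Filtering and likelihood evaluation take $O(Tq^3)$ operations. Inference on $(\nu,F,V)$ can therefore proceed with the variance path integrated out.

\subsection{Exponential Forgetting}

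Theorem~\ref{thm:ffbs} starts from a Wishart prior. The next result shows that the same filter is exact for the strictly stationary process, and that its initial value is forgotten.

\begin{theorem}\label{thm:forget}
Assume eqn.~\eqref{eqn:stable}, and consider the stationary model indexed by all integers. There is a stationary solution $R_t$ of eqn.~\eqref{eqn:riccati}, with $R_t$ a function of $x_{-\infty:t-1}$, such that
\[
\Omega_t\mid x_{-\infty:t-1}\sim W_q(\nu,R_t).
\]
If $\tilde R_t$ solves eqn.~\eqref{eqn:riccati} from any $\tilde R_1>0$, then almost surely $\|R_t^{-1/2}\tilde R_tR_t^{-1/2}-I\|\to0$ exponentially fast.
\end{theorem}
\begin{proof}See Appendix~\ref{app:forget}.\end{proof}

In particular, the stationary margin of $\Sigma_t$ is a mixture of inverse Wishart distributions over the scale matrix.

\section{Uniqueness of the Construction}\label{sec:unique}

The IW-AR has a linear conditional mean for $\Sigma_t$ and inverse Wishart margins. The TW-AR has a linear conditional mean for $\Omega_t$ and mixture margins. We now show why both changes are needed.

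\subsection{Linear Conditional Means}

Call a Markov transition on positive definite matrices \emph{conjugate}, with $\nu>q-1$ degrees of freedom, if
\begin{equation}
\Omega_{t-1}\sim W_q(\nu+1,D^{-1})\quad\text{implies}\quad\Omega_t\sim W_q(\nu,g(D)^{-1})\label{eqn:conj}
\end{equation}
for some function $g$ and all $D$ in some nonempty open set. This is the prediction step of a time-invariant inverse Wishart filter. We identify transitions that agree for almost every starting value.

\begin{theorem}\label{thm:unique}
Let $q\ge3$ and consider a conjugate transition. Let $M>0$ and let $L$ be a linear map on symmetric matrices.
\begin{enumerate}
\item[(a)] If $E[\Omega_t\mid\Omega_{t-1}]=M+L(\Omega_{t-1})$ and the range of $L$ has dimension at least two, then the transition is that of a TW-AR process.
\item[(b)] If $\nu>q+1$ and $E[\Sigma_t\mid\Sigma_{t-1}]=M+L(\Sigma_{t-1})$, then $L=0$ and $\Sigma_t$ is independent of $\Sigma_{t-1}$.
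\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:unique}.\end{proof}

The range condition in (a) excludes only conditional means that vary along at most one line. The condition $\nu>q+1$ in (b) says that variance forecasts are finite. The proof of (b) also shows that, for $q\ge3$, a GARCH-type prediction step $g(D)=V+FDF'$ with $V>0$ and $F\ne0$ is not produced by any Markov transition.

\subsection{Inverse Wishart Margins}

The next result assumes neither linearity nor the Markov property. It applies to every process with inverse Wishart margins, of any order.

\begin{theorem}\label{thm:margin}
Let $q\ge2$. Suppose that $\Sigma_1$ and $\Sigma_2$ have the same inverse Wishart distribution and that $x_1\mid\Sigma_1,\Sigma_2\sim N(0,\Sigma_1)$. Suppose also that $\Sigma_2\mid x_1$ is inverse Wishart, with degrees of freedom not depending on $x_1$. Then either $\Sigma_2$ is independent of $x_1$, or $\Sigma_2=O\Sigma_1O'$ almost surely for a fixed matrix $O$.
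\end{theorem}
\begin{proof}See Appendix~\ref{app:margin}.\end{proof}

The loss of conjugacy that Fox and West found at their first prediction step therefore cannot be repaired by coupling the same margins differently.

\section{Graphical and Higher Order Models}\label{sec:graph}

Let $G$ be a graph on $\{1,\dots,q\}$. Let $\K_G$ be the cone of positive definite matrices whose entries vanish at pairs of distinct non-adjacent vertices.

\subsection{Direct Extension}

The $G$-Wishart distribution $W_G(\delta,D)$ on $\K_G$ has density
\begin{equation}
|\Omega|^{(\delta-2)/2}e^{-\tr(D\Omega)/2}/Z_\delta(D).\label{eqn:GW}
\end{equation}
The distribution of $\Sigma$ is then hyper-inverse Wishart \citep{DL,Roverato}. Observing $k\ge1$ independent $N(0,\Sigma)$ vectors raises $\delta$ to $\delta+k$.

\begin{theorem}\label{thm:hiw}
Let $G$ be connected and $\delta\ge2$. Suppose that a Markov transition on $\K_G$ carries $W_G(\delta+k,D)$ to $W_G(\delta,g(D))$ for every $D>0$. Suppose that, in one of the limits $s\to0$ and $s\to\infty$,
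\[
g(sD)/s\to FDF\qquad\text{for every }D>0,
\]
where $F$ is diagonal and nonsingular. Convergence is needed only on the diagonal and the edges of $G$. Then any set of pairwise non-adjacent vertices has at most $k$ elements. In particular, if $k=1$ then $G$ is complete.
\end{theorem}
\begin{proof}See Appendix~\ref{app:hiw}.\end{proof}

The theorem covers discounting, $g(D)=\lambda D$, and also $g(D)=V+FDF$. It covers the natural analogue of eqn.~\eqref{eqn:riccati} as well, namely $g(D)=(V+F^{-1}\hat D^{-1}F^{-1})^{-1}$, where $\hat D$ is the completion of $D$ with inverse in $\K_G$. These rules cannot be made exact for single observations on any connected incomplete graph.

\subsection{A Second Construction: Determinantal Thinning}

Exact filtering on graphs is possible with a different family of distributions. Fix vectors $v_1,\dots,v_m$ that span $\mathbb R^q$, and put
\[
\Omega_t=\sum_{j=1}^m\gamma_{tj}v_jv_j',\qquad\gamma_{tj}>0.
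\]
If each $v_j$ is supported on a complete subgraph of $G$, then $\Omega_t\in\K_G$. For example, the coordinate vectors $e_i$ together with the vectors $e_i\pm e_l$ for edges $\{i,l\}$ generate a full-dimensional subcone of $\K_G$. The graph need not be decomposable.

For a set $B$ of $q$ indices, let $d_B$ be the squared determinant of $(v_j:j\in B)$. The Cauchy--Binet formula gives
\begin{equation}
|\Omega_t|=\sum_Bd_B\prod_{j\in B}\gamma_{tj}.\label{eqn:CB}
\end{equation}
Given parameters $\nu_j>0$, $w_j>0$ and $f_j$, move from $\gamma_t$ to $\gamma_{t+1}$ as follows.

\paragraph{Step 1} Draw $B$ with probability $d_B\prod_{j\in B}\gamma_{tj}/|\Omega_t|$.

\paragraph{Step 2} For $j\in B$, multiply $\gamma_{tj}$ by an independent $\mathrm{Beta}(\nu_j/2,1)$ variable to give $\lambda_j$. For $j\notin B$, set $\lambda_j=\gamma_{tj}$.

\paragraph{Step 3} Draw $\gamma_{t+1,j}\sim W_1(\nu_j,w_j;f_j^2\lambda_j)$ independently over $j$.

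\medskip
Step 1 samples a determinantal point process, which takes polynomial time \citep{HKPV}. When the vectors are the $e_i$ and the $e_i-e_l$, it selects a random rooted spanning forest of $G$.

\begin{theorem}\label{thm:det}
Suppose that two conditionally independent $N(0,\Sigma_t)$ vectors $y_t=(x_t,z_t)$ are observed at each time, and that $\gamma_{1j}\sim W_1(\nu_j,r_{1j})$ independently. Define
\[
s_{tj}=(v_j'x_t)^2+(v_j'z_t)^2,\qquad c_{tj}=\frac{r_{tj}}{1+r_{tj}s_{tj}},\qquad r_{t+1,j}=w_j+f_j^2c_{tj}.
\]
\begin{enumerate}
\item[(a)] Given $y_{1:t-1}$, the $\gamma_{tj}$ are independent $W_1(\nu_j,r_{tj})$ variables.
\item[(b)] The likelihood is
\[
p(y_{1:T})=\prod_{t=1}^T\Big[(2\pi)^{-q}\,\Big|\sum_j\nu_jc_{tj}v_jv_j'\Big|\,\prod_j(1+r_{tj}s_{tj})^{-\nu_j/2}\Big].
\]
\item[(c)] An exact posterior draw of $\gamma_{1:T}$ is obtained as follows, for $t=T,\dots,1$. Draw independent $\lambda_j$, from $W_1(\nu_j,c_{Tj})$ if $t=T$ and otherwise from
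\[
W_1\big(\nu_j,\ c_{tj}w_j/r_{t+1,j};\ (f_jc_{tj}/r_{t+1,j})^2\gamma_{t+1,j}\big).
\]
Independently draw $B$ with probability proportional to $d_B\prod_{j\in B}\nu_jc_{tj}$. Set $\gamma_{tj}=\lambda_j$, adding an independent $c_{tj}\chi^2_2$ variable when $j\in B$.
\item[(d)] If all $f_j^2<1$, the chain has a unique stationary distribution and converges to it geometrically. In the stationary model, (a) holds conditional on the infinite past.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:det}.\end{proof}

The filter consists of $m$ separate scalar recursions, although the components are dependent both in their dynamics and in their likelihood. The vectors $v_j$ may also be repeated. Using a vector $p$ times with different $f_j$ superposes $p$ time scales, in the manner of \citet{BNS}. This gives dependence in $\Omega_t$ beyond first order with no change to the theorem.

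Paired observations arise when volatility is updated at every second sampling time. If only $x_t$ is available, one can alternate between imputing $z_t\sim N(0,\Sigma_t)$ and drawing the path by part (c). This Gibbs sampler uses one latent $q$-vector per time, as Fox and West do, and its path update is exact.

\section{Related Models}\label{sec:related}

\paragraph{Matrix-Beta and Wishart Autoregressions}
The first step of eqn.~\eqref{eqn:model} is due to \citet{Uhlig94,Uhlig97}, and its backward form is used by \citet{WC}. The second step is the transition of \citet{GJS}. Their composition, and its consequences for filtering, appear to be new.

The closest earlier model is that of \citet{Tri}, who follows the matrix-beta step by a linear map and adds a constant matrix. A prediction step of the form $R_{t+1}=V+FC_tF'$ is stated there. However, a Wishart matrix plus a nonzero constant is not Wishart. That step is exact for his model only when the constant is zero, and $\log|\Omega_t|$ is then a random walk. Theorem~\ref{thm:ffbs} supplies a stationary process for which it is exact.

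\paragraph{Filters Based on Mixtures}
For scalar gamma autoregressions, exact filters and likelihoods can be written as mixtures with a growing number of components or as infinite series \citep{PR,LGM}. The filters here have a fixed number of parameters.

\paragraph{Transitions That Depend on the Data}
Conjugacy can also be maintained by letting the transition depend on the current posterior. Examples are the beta-Bartlett evolution discussed by \citet{PI} and the variance-stationary scalar models of \citet{AJW}. The variance process is then not an autonomous Markov chain, so Theorems~\ref{thm:unique} and~\ref{thm:hiw} do not apply. Theorem~\ref{thm:hiw} shows that, on a connected incomplete graph, the steady-state discounting rule of \citet{CW} cannot come from an autonomous chain.

\section{Final Comments}\label{sec:final}

The TW-AR combines stationary matrix autoregressive dynamics with the exact computations of variance discounting. One feature to weigh in applications is that $R_t\ge V$, so one-step variance forecasts are bounded above by a multiple of $V^{-1}$. We have not studied empirical performance.

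Three theoretical questions remain. Theorem~\ref{thm:unique} does not classify conjugate transitions whose conditional mean is nonlinear or fails its nondegeneracy conditions. Theorem~\ref{thm:hiw} gives only a necessary condition when $k\ge2$. Finally, Theorem~\ref{thm:det} uses paired observations because $|\Omega_t|$ is a polynomial in $\gamma_t$ while $|\Omega_t|^{1/2}$ is not. We do not know a comparable closed-form likelihood for single observations on a general graph.

\appendix

\section{Derivation of the Exact Filters}

\subsection{Proof of Theorem~\ref{thm:ffbs}}\label{app:ffbs}

We treat the two steps of eqn.~\eqref{eqn:model} in turn, dropping time indices.

\paragraph{Thinning}
Let $\Lambda\sim W_q(\nu,C)$ and $\zeta\sim N(0,C)$ be independent, so that $\Omega=\Lambda+\zeta\zeta'\sim W_q(\nu+1,C)$. The density of $(\Omega,\zeta)$ is proportional to
\[
|\Omega|^{(\nu-q-1)/2}(1-\zeta'\Omega^{-1}\zeta)^{(\nu-q-1)/2}e^{-\tr(C^{-1}\Omega)/2}
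\]
on $\zeta'\Omega^{-1}\zeta<1$. Hence $u=\Omega^{-1/2}\zeta$ is independent of $\Omega$ and has the distribution of $u_t$. Read in reverse, this shows that thinning $\Omega\sim W_q(\nu+1,C)$ splits it as $\Lambda+\zeta\zeta'$, with $\Lambda\sim W_q(\nu,C)$ and $\zeta\sim N(0,C)$ independent.

\paragraph{Autoregression}
Let $\Lambda\sim W_q(\nu,C)$ and $\Omega^+\mid\Lambda\sim W_q(\nu,V;F\Lambda F')$. By eqn.~\eqref{eqn:ncw}, the joint Laplace transform of $(\Lambda,\Omega^+)$ at $\Theta_1,\Theta_2\ge0$ is $\varphi^{-\nu/2}$, where
\[
\varphi=|I+V\Theta_2|\;\big|I+C\{\Theta_1+F'\Theta_2(I+V\Theta_2)^{-1}F\}\big|.
\]
Put $R=V+FCF'$, $J=CF'R^{-1}$ and $H=(C^{-1}+F'V^{-1}F)^{-1}$. The pair defined instead by
\begin{equation}
\Omega^+\sim W_q(\nu,R),\qquad\Lambda\mid\Omega^+\sim W_q(\nu,H;J\Omega^+J')\label{eqn:reverse}
\end{equation}
has transform $\tilde\varphi^{-\nu/2}$, where
\[
\tilde\varphi=|I+H\Theta_1|\;\big|I+R\{\Theta_2+J'\Theta_1(I+H\Theta_1)^{-1}J\}\big|.
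\]
Take Gaussian vectors $a\sim N(0,C)$ and $b\mid a\sim N(Fa,V)$. Equivalently, $b\sim N(0,R)$ and $a\mid b\sim N(Jb,H)$. Computing $E\exp\{-(a'\Theta_1a+b'\Theta_2b)/2\}$ in these two orders gives $\varphi^{-1/2}=\tilde\varphi^{-1/2}$. Neither side involves $\nu$, so eqn.~\eqref{eqn:reverse} describes the original pair for every $\nu>q-1$.

\paragraph{Recursion}
Multiplying the $W_q(\nu,R_t)$ density by the likelihood of $x_t$ gives the $W_q(\nu+1,C_t)$ density times
\[
\pi^{-q/2}\,\frac{\Gamma_q\{(\nu+1)/2\}}{\Gamma_q(\nu/2)}\,\frac{|C_t|^{(\nu+1)/2}}{|R_t|^{\nu/2}}.
\]
This is the $t$th factor in (b). The two steps above then carry $W_q(\nu+1,C_t)$ to $W_q(\nu,R_{t+1})$, and (a) and (b) follow by induction.

Given $x_{1:t}$, we have $\Omega_t=\Lambda_{t+1}+\zeta_t\zeta_t'$ with $\zeta_t\sim N(0,C_t)$ independent of $(\Lambda_{t+1},\Omega_{t+1})$. Eqn.~\eqref{eqn:reverse} gives the distribution of $\Lambda_{t+1}$ given $\Omega_{t+1}$. Part (c) follows because $p(\Omega_t\mid\Omega_{t+1:T},x_{1:T})=p(\Omega_t\mid\Omega_{t+1},x_{1:t})$. \qed

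\subsection{Proof of Theorem~\ref{thm:forget}}\label{app:forget}

Start from a Wishart prior with $R_1\ge V$. By Theorem~\ref{thm:ffbs}(b), the vectors $R_t^{1/2}x_t$ are independent and identically distributed. Thus $R_t$ is a Feller chain on the closed set $\{R\ge V\}$. Its mean $E[\Omega_t]/\nu$ is bounded in $t$ by eqns.~\eqref{eqn:mean} and \eqref{eqn:stable}. The time averages of its distributions are therefore tight, and any limit point is invariant.

Draw $R_1$ from an invariant distribution, and then $\Omega_1\sim W_q(\nu,R_1)$. By Theorem~\ref{thm:ffbs}(a), the Markov chain $(R_t,\Omega_t,x_t)$ is stationary, so it extends to all integers. By Theorem~\ref{thm:stat}, $(\Omega_t,x_t)$ is the stationary model. For every $s\le t$,
\begin{equation}
\Omega_t\mid R_s,x_{s:t-1}\sim W_q(\nu,R_t).\label{eqn:finitepast}
\end{equation}

We next use a contraction of the kind familiar for Riccati recursions \citep{Bougerol}. Let $\tilde R_t$ be another solution and put $\epsilon_t=\|R_t^{-1/2}\tilde R_tR_t^{-1/2}-I\|$. Then
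\[
(1-\epsilon_t)R_t\le\tilde R_t\le(1+\epsilon_t)R_t.
\]
Inverting, adding $x_tx_t'$ and inverting again gives the same inequalities for $\tilde C_t$ and $C_t$; the lower one is trivial if $\epsilon_t\ge1$. Hence $\tilde R_{t+1}-R_{t+1}$ lies between $\pm\epsilon_t(R_{t+1}-V)$. Let $\eta_t\in(0,1]$ be the largest number with $V\ge\eta_tR_t$. We obtain
\[
\epsilon_{t+1}\le(1-\eta_{t+1})\epsilon_t\le e^{-\eta_{t+1}}\epsilon_t.
\]
By the ergodic theorem, the averages of the positive stationary sequence $\eta_t$ converge almost surely to a positive limit, in either time direction. This proves exponential forgetting.

Finally, start the second solution at $\tilde R_s=V$, so that $\epsilon_s\le1$, and let $s\to-\infty$. Then $\tilde R_t\to R_t$, so $R_t$ is a function of $x_{-\infty:t-1}$. As $s\to-\infty$, the conditioning $\sigma$-fields in eqn.~\eqref{eqn:finitepast} therefore increase to the one generated by $x_{-\infty:t-1}$. This gives the stated conditional distribution. \qed

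\subsection{Proof of Theorem~\ref{thm:det}}\label{app:det}

Assume (a) at time $t$, condition on $y_{1:t-1}$, and drop the index $t$. The likelihood of $y$ is $(2\pi)^{-q}|\Omega|\exp(-\sum_j\gamma_js_j/2)$. Its factor $|\Omega|$ cancels the denominator in Step 1. Gamma densities satisfy
\[
e^{-\gamma s/2}\,W_1(\gamma\mid\nu,r)=(1+rs)^{-\nu/2}\,W_1(\gamma\mid\nu,c),\qquad
\gamma\,W_1(\gamma\mid\nu,c)=\nu c\,W_1(\gamma\mid\nu+2,c),
\]
where $c=r/(1+rs)$. The joint density of $(y,B,\gamma)$ is therefore
\begin{equation}
(2\pi)^{-q}\prod_j(1+r_js_j)^{-\nu_j/2}\ \times\ d_B\prod_{j\in B}\nu_jc_j\ \times\ \prod_jW_1(\gamma_j\mid\nu_j+2\cdot1_{\{j\in B\}},\,c_j).\label{eqn:joint}
\end{equation}
Integrating over $\gamma$ and summing over $B$ as in eqn.~\eqref{eqn:CB} gives the $t$th factor in (b).

Given $(y,B)$, eqn.~\eqref{eqn:joint} makes the $\gamma_j$ independent, with two extra degrees of freedom exactly when $j\in B$. By beta-gamma algebra, Step 2 splits each such $\gamma_j$ into independent parts $\lambda_j\sim W_1(\nu_j,c_j)$ and $\gamma_j-\lambda_j\sim c_j\chi^2_2$. So the $\lambda_j$ are independent $W_1(\nu_j,c_j)$ variables whatever the value of $B$. Given $y$, the vector $\lambda$ is thus independent of $(B,\gamma-\lambda)$. Applying eqn.~\eqref{eqn:reverse} with $q=1$ to each component gives (a) at time $t+1$, and also the backward distributions in (c).

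For (d), note that $\lambda_j\le\gamma_{tj}$. Hence $U(\gamma)=\sum_j\gamma_j$ satisfies the drift inequality with coefficient $\max_jf_j^2<1$. Eqn.~\eqref{eqn:minor} gives minorization on its sublevel sets, so Harris' theorem applies. The predictive density in (b) is continuous in $r_t$, so $r_t$ is a Feller chain by Scheff\'e's lemma. The argument of Appendix~\ref{app:forget} now applies, with the contraction taken componentwise. \qed

\section{Proofs of the Uniqueness and Nonexistence Results}

\subsection{Two Lemmas}

Call a function of $D>0$ a \emph{positive transform} if it is the finite Laplace transform of a positive measure on the closure of $\K_G$. Such a function is non-increasing in $D$. For the complete graph we allow any $\delta>0$ in eqn.~\eqref{eqn:GW}. In that case $W_G(\delta,D)=W_q(\nu,D^{-1})$ with $\nu=\delta+q-1$, and $Z_\delta(D)\propto|D|^{-\nu/2}$.

\begin{lemma}\label{lem:transform}
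(i) A finite pointwise limit of positive transforms is a positive transform.

(ii) If a Markov transition $P$ carries $W_G(\delta+k,D)$ to $W_G(\delta,g(D))$ for every $D>0$, then $h(D)=Z_{\delta+k}(D)/Z_\delta(g(D))$ is a positive transform.
\end{lemma}

\begin{proof}
(i) Let $\mu_n$ have transforms $h_n\to h$. Since $h_n(I)$ is bounded, a subsequence of $\mu_n$ converges vaguely. The set $\{\tr(DK)>N\}$ contributes at most $e^{-N/4}h_n(D/2)$ to $h_n(D)$. Hence the limiting measure has transform $h$.

(ii) Let $m_\delta(d\Omega)=|\Omega|^{(\delta-2)/2}d\Omega$ and $S_\epsilon=\{\Omega\in\K_G:\tr\Omega\le\epsilon\}$. By hypothesis, the measure $P(K,S_\epsilon)\,m_{\delta+k}(dK)/m_\delta(S_\epsilon)$ has transform
\[
\frac{h(D)}{m_\delta(S_\epsilon)}\int_{S_\epsilon}e^{-\tr\{g(D)\Omega\}/2}\,m_\delta(d\Omega).
\]
This tends to $h(D)$ as $\epsilon\to0$, so (i) applies.
\end{proof}

The second lemma is a classical fact about linear maps that preserve rank one.

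\begin{lemma}\label{lem:rank}
Let $\Phi$ be a linear map on symmetric matrices such that each $\Phi(aa')$ is positive semi-definite of rank at most one. Then $\Phi(D)=FDF'$ for some $F$, or $\Phi(D)=\tr(QD)vv'$ for some $Q\ge0$ and some vector $v$.
\end{lemma}

\begin{proof}
The entries $N_{ij}$ of $\Phi(aa')$ are quadratic forms in $a$. Unless $\Phi=0$, we may assume that the non-negative form $N_{11}$ is nonzero. The rank condition gives $N_{11}N_{ij}=N_{1i}N_{1j}$.

If $N_{11}$ is irreducible over $\mathbb R$, it divides each $N_{1j}$, and so $N_{ij}=v_iv_jN_{11}$ for constants $v_i$. Otherwise $N_{11}=l_1^2$ for a linear form $l_1$. Then $N_{1j}=l_1l_j$ for linear forms $l_j$, and $N_{ij}=l_il_j$. The matrices $aa'$ span the symmetric matrices, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unique}}\label{app:unique}

Taking means in eqn.~\eqref{eqn:conj} gives
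\[
g(D)^{-1}=V+\Phi(D^{-1})\ \text{ in case (a)},\qquad g(D)=V+\Phi(D)\ \text{ in case (b)},
\]
where $V$ and $\Phi$ are positive multiples of $M$ and $L$. Conditional means are positive definite, so by scaling $\Phi$ preserves positive semi-definiteness. These formulas therefore define $g(D)>0$ for all $D>0$. The probability of a Borel set under either description of $\Omega_t$ in eqn.~\eqref{eqn:conj} is real analytic in $D$. Hence eqn.~\eqref{eqn:conj} holds for all $D>0$.

By Lemma~\ref{lem:transform},
\[
h(D)=|D|^{-(\nu+1)/2}\,|g(D)|^{\nu/2}
\]
is a positive transform. By completeness of the Wishart family, $g$ determines the transition.

Let $r$ be the rank of $\Phi(aa')$, where $a\ne0$, and let $s\to\infty$. In case (a), $h\{(I+saa')^{-1}\}$ is non-decreasing in $s$ and of exact order $s^{(\nu+1-\nu r)/2}$. In case (b), $h(I+saa')$ is non-increasing and of exact order $s^{(\nu r-\nu-1)/2}$. In both cases $\nu r\le\nu+1$. Since $\nu>1$, this forces $r\le1$, and Lemma~\ref{lem:rank} applies.

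In case (a), the range condition leaves only $\Phi(D)=FDF'$. The TW-AR with parameters $(\nu,F,V)$ has the same $g$, which proves (a).

In case (b), it suffices to exclude both nonzero forms of $\Phi$. If $\Phi=0$, then $g$ is constant and the transition ignores its starting value.

\paragraph{First form}
Suppose that $\Phi(D)=FDF'$ with $F\ne0$. We exhibit a negative expected minor, a device used for Wishart existence problems by \citet{Shanbhag} and \citet{GMM}. Choose orthonormal coordinates in which $F'V^{-1}F=\diag(b_1,\dots,b_q)$ with $b_1>0$. Fix $s>0$ and put $\beta_i=sb_i/(1+sb_i)$.

The function $h\{s(I+\Theta)\}/h(sI)$ is the Laplace transform of a random positive semi-definite matrix, and is finite near $\Theta=0$. The leading $3\times3$ block $\xi$ of this matrix has transform
\[
|I+\Theta|^{-i/2}\,|I+\beta\Theta|^{-j/2},\qquad\beta=\diag(\beta_1,\beta_2,\beta_3),
\]
with $(i,j)=(\nu+1,-\nu)$. The expected determinant $E|\xi|$ is a fixed combination of third derivatives of this expression at zero, and so is a polynomial in $(i,j)$.

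For positive integers $(i,j)$, the expression is the transform of a sum of outer products of $i$ vectors from $N(0,I)$ and $j$ from $N(0,\beta)$, all independent. Cauchy--Binet then identifies the polynomial as
\[
\sum_{l=0}^3(i)_{3-l}\,(j)_l\,e_l.
\]
Here $(j)_l$ is a falling factorial and $e_l$ is the $l$th elementary symmetric function of $\beta_1,\beta_2,\beta_3$. Substituting $(i,j)=(\nu+1,-\nu)$ gives
\begin{align*}
E|\xi|&=\nu(\nu+1)\{(\nu-1)-\nu e_1+(\nu+1)e_2-(\nu+2)e_3\}\\
&=\nu(\nu+1)\{\nu-1-s(b_1+b_2+b_3)\}\prod_{l=1}^3(1-\beta_l).
\end{align*}
This is negative for large $s$, which contradicts $\xi\ge0$.

\paragraph{Second form}
Suppose that $\Phi(D)=\tr(QD)vv'$ with $Q$ and $v$ nonzero. Then
\[
h(I+\Theta)/h(I)=|I+\Theta|^{-(\nu+1)/2}\{1+\tr(\beta\Theta)\}^{\nu/2},
\]
where $\beta$ is a positive multiple of $Q$. Let $\xi\ge0$ have this transform and let $\chi\sim\chi^2_\nu$ be independent of it. Multiplying transforms shows that $\Omega=\xi+\chi\beta\sim W_q(\nu+1,I)$.

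Choose a unit vector $a$ and $b>0$ with $\beta\ge b\,aa'$. Then $\Omega\ge b\chi\,aa'$, so $1/(a'\Omega^{-1}a)\ge b\chi$. The left side has the $\chi^2_{\nu+2-q}$ distribution. Hence
\[
\Pr(\chi^2_{\nu+2-q}\le\epsilon)\le\Pr(b\chi^2_\nu\le\epsilon)\qquad\text{for all }\epsilon>0.
\]
As $\epsilon\to0$, the two sides have exact orders $\epsilon^{(\nu+2-q)/2}$ and $\epsilon^{\nu/2}$. This forces $q\le2$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:margin}}\label{app:margin}

After a linear change of coordinates, $\Omega_1$ and $\Omega_2$ are both $W_q(\nu_0,I)$. Write $x=x_1$ and $\Omega_2\mid x\sim W_q(\nu_0+\kappa,\{I+A(x)\}^{-1})$. Define
\[
\ell_\kappa(A,Y)=\frac{W_q(Y\mid\nu_0+\kappa,(I+A)^{-1})}{W_q(Y\mid\nu_0,I)}
=c_\kappa|I+A|^{(\nu_0+\kappa)/2}\,|Y|^{\kappa/2}\,e^{-\tr(AY)/2}.
\]
By Bayes' theorem, $p(x\mid\Omega_2=Y)/p(x)=\ell_\kappa(A(x),Y)$ almost everywhere.

\paragraph{Smoothness}
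For almost every $Y$, all conditional moments of $\Omega_1$ given $\Omega_2=Y$ are finite. The Gaussian mixture $p(x\mid\Omega_2=Y)$ is then positive and infinitely differentiable in $x$. Take differences of its logarithms at finitely many such $Y$ that affinely span the symmetric matrices. This shows that $A$ agrees almost everywhere with a smooth function, which we use from now on.

\paragraph{Degrees of freedom}
We have $E[\ell_\kappa(A(x),Y)]=1$ for almost every $Y>0$. Let $\mu$ be the distribution of $A(x)$ weighted by $c_\kappa|I+A|^{(\nu_0+\kappa)/2}$. Its Laplace transform is $|Y|^{-\kappa/2}$ for almost every $Y>0$, and hence for all $Y>0$ by continuity. This transform grows at most polynomially along rays, so $\mu$ is carried by the positive semi-definite cone.

Gindikin's theorem \citep[Chapter VII]{FK} states that such a measure exists only if
\[
\kappa\in\{0,1,\dots,q-1\}\cup(q-1,\infty).
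\]
For these values, $e^{-\tr(A)/2}\mu(dA)$ is the possibly singular $W_q(\kappa,I)$ distribution. If $\kappa>1$, the $2q-1$ distinct entries in the first two rows of such a Wishart matrix have a joint density. But those entries of $A(x)$ lie in a smooth image of $\mathbb R^q$, which is Lebesgue null because $q<2q-1$. So $\kappa$ is $0$ or $1$. If $\kappa=0$, then $A=0$ and $\Omega_2$ is independent of $x$.

\paragraph{The case $\kappa=1$}
The static pair $\Omega_2=\Omega_1$ has $\kappa=1$ and $A(x)=xx'$. By uniqueness of Laplace transforms, $A(x)$ has the same distribution as $xx'$ in general.

Pass to the product measure under which $x$ is independent of $(\Omega_1,\Omega_2)$, each keeping its own distribution. Consider
\[
L_1=\frac{p(x\mid\Omega_1)}{p(x)}=\ell_1(xx',\Omega_1),\qquad
L_2=\frac{p(x\mid\Omega_2)}{p(x)}=\ell_1(A(x),\Omega_2).
\]
These variables have the same distribution, with mean one, and $L_2=E[L_1\mid x,\Omega_2]$. Equality therefore holds in the conditional Jensen inequality for the square root, so $L_1=L_2$ almost surely. Thus, for almost every $(\Omega_1,\Omega_2)$ and almost every $x$,
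\[
x'\Omega_1x=\tr\{A(x)\Omega_2\}+a(x)+\log(|\Omega_1|/|\Omega_2|),
\]
where $a$ is a fixed function. This identity shows that $a$ too has a smooth version. Taking Hessians at $x=0$ expresses $\Omega_1$ as a fixed affine function of $\Omega_2$.

This affine map preserves $W_q(\nu_0,I)$. It is therefore invertible and maps the closed cone onto itself. It fixes the apex, so it is linear, and it preserves extreme rays. By Lemma~\ref{lem:rank}, it is a congruence. Inverting and undoing the change of coordinates gives $\Sigma_2=O\Sigma_1O'$. \qed

\subsection{Proof of Theorem~\ref{thm:hiw}}\label{app:hiw}

Let $n_i$ be the degree of vertex $i$. For a nonsingular diagonal matrix $S$, a change of variables in eqn.~\eqref{eqn:GW} gives
\begin{equation}
Z_\delta(SDS)=Z_\delta(D)\prod_i|S_{ii}|^{-(\delta+n_i)}.\label{eqn:scaling}
\end{equation}
With $h$ as in Lemma~\ref{lem:transform}, it follows that
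\[
s^{qk/2}h(sD)=Z_{\delta+k}(D)/Z_\delta\{g(sD)/s\}.
\]
By hypothesis and eqn.~\eqref{eqn:scaling}, this converges to a constant multiple of $h_0(D)=Z_{\delta+k}(D)/Z_\delta(D)$. So $h_0$ is a positive transform. Let $\xi$ be a random matrix in the closure of $\K_G$ with transform $h_0(I+\Theta)/h_0(I)$. Taking $\Theta$ diagonal and using eqn.~\eqref{eqn:scaling} shows that the $\xi_{ii}$ are independent $\chi^2_k$ variables. We bound $E|I+s\xi|^{-1/2}$ in two ways as $s\to\infty$.

\paragraph{Lower bound}
For $K,\Omega\in\K_G$ and $\delta\ge2$, we have $|\Omega+K|^{(\delta+k-2)/2}\ge|K|^{k/2}|\Omega|^{(\delta-2)/2}$. Restricting the integral for $Z_{\delta+k}$ to $K+\K_G$ therefore gives
\begin{equation}
h_0(D)\ge|K|^{k/2}e^{-\tr(DK)/2}.\label{eqn:lower}
\end{equation}
Let $a$ be a vector with no zero entries, and put
\[
N_a=\sum_{\text{edges }\{i,j\}}(a_je_i-a_ie_j)(a_je_i-a_ie_j)'.
\]
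Since $G$ is connected, the kernel of $N_a$ is spanned by $a$. Take $D=I+saa'$ and $K=N_a+I/s$ with $s\ge1$. Then $\tr(DK)\le\tr N_a+q+a'a$, and $s|K|$ is at least the product of the nonzero eigenvalues of $N_a$. By eqn.~\eqref{eqn:lower}, $E\,e^{-sa'\xi a/2}\ge c(a)s^{-k/2}$ with $c(a)>0$. Averaging over $a\sim N(0,I)$ gives, for some $c>0$,
\[
E|I+s\xi|^{-1/2}\ge c\,s^{-k/2}.
\]

\paragraph{Upper bound}
Let $\mathcal I$ be a set of $\alpha$ pairwise non-adjacent vertices. The corresponding block of $\xi$ is diagonal, and every Schur complement of $I+s\xi$ is at least the identity. Hence $|I+s\xi|\ge\prod_{i\in\mathcal I}(1+s\xi_{ii})$, and
\[
E|I+s\xi|^{-1/2}\le\{E(1+s\chi^2_k)^{-1/2}\}^\alpha=O\{s^{-\alpha/2}(\log s)^\alpha\}.
\]
Comparing the two bounds gives $\alpha\le k$. \qed

\end{document}
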